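# Lie brackets govern the information bottleneck for predicting nonlinear diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian information bottleneck, encoding components enter one at a time and then share further capacity equally. We ask what remains of this rule when the task is to predict a nonlinear signal. We consider real-analytic diffusions on a compact manifold that satisfy Hörmander's condition, with a signal density bounded above and below. We take the trade-off parameter $\gamma\ge 1/2$, a range that recovers all but a bounded amount of the predictive information. For every optimal encoder, we determine how much information it stores and which partition of the state space it resolves. The error is an additive constant, uniform in $\gamma$, the noise amplitude $\varepsilon\le1$ and the forecast interval $\tau\le1$. When $1-\gamma\le\varepsilon^2\tau$, we also assume that the orbits of the noise directions are bounded.

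The solution is obtained by applying the Gaussian rule to the noise directions and then taking Lie brackets. It equals the Gaussian formula for all parameter values exactly when the dynamics is feedback linearizable at generic points. Otherwise the effective number of components can exceed the dimension of the signal, and it can fall as capacity grows. For a circle swimmer it takes the values $0,2,4,3$. Separately, for a particle in a smooth one-dimensional potential with bounded curvature and finite equilibrium variance, we prove that the Gaussian transition from one to two components becomes exact as $\tau\to0$.

## I. Introduction

A system with limited memory must choose which features of its environment to keep. The information bottleneck method [1] makes this choice precise. A signal $s$ is mapped to a representation $z$ so as to maximize

$$\mathcal L=I(z;y)-\gamma I(z;s),\tag{1}$$

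where $y$ is the variable that matters to the system. In prediction problems, $y$ is the future of the signal.

For jointly Gaussian variables, Chechik *et al.* [2] solved this problem, and their solution underlies the theory of optimal prediction for linear dynamics [3, 4]. Galstyan, Tjalma and ten Wolde [5] recently put it in a simple form. If the variables are standardized and $P(y|s)$ is an ellipsoid with semi-axes $\lambda_i$, then the optimal $P(y|z)$ has semi-axes

$$\min\{1,\ \lambda_i/\sqrt{1-\gamma}\}.\tag{2}$$

A new component therefore enters when its total relevant information equals the amount still available to each active component. After that, all active components receive equal shares of new capacity. For a harmonic oscillator at short forecast intervals, the same authors found two components that carry predictive information in the ratio $3:1$. They closed by asking how far this picture holds for non-Gaussian variables, and what the deviations look like.

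Existing tools reach only parts of that question. Perturbation theory describes the neighborhood of a transition [6], and relates the first transition of a Markov process to its slowest mode [7]. High-resolution quantization [8] applies at very large capacity. Particular nonlinear systems have been studied numerically [9]. To our knowledge, the sequence of encoding regimes has not been determined for a general class of nonlinear dynamics.

Here we determine it for analytic hypoelliptic diffusions on compact manifolds, under the assumptions of Sec. II. We optimize over all encoders. Our error stays bounded as the noise or the forecast interval tends to zero, while the predictive information diverges. We find that Eq. (2) remains valid for the individual noise directions. However, two unresolved directions that do not commute also blur the direction of their Lie bracket. This mechanism accounts for every unbounded deviation from the Gaussian formula in our setting.

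The role of brackets in diffusion goes back to Hörmander [10], and their effect on short-time transition densities is well studied [11, 12]. We use the geometry of Nagel, Stein and Wainger [13], in the multi-parameter form developed by Tao and Wright [14] and Street [15]. Our result resembles the Fefferman–Phong estimate [16], which counts eigenvalues of a subelliptic operator by the volumes of such balls. What is new here is that these balls solve the bottleneck problem.

Sec. II sets up the problem, and Sec. III states and interprets the solution. Sec. IV identifies the systems that follow the Gaussian rule. Sec. V treats a swimmer and an anharmonic oscillator, and Sec. VI discusses the results. The proofs are in the Appendices.

## II. Problem formulation

Let $M$ be a compact connected real-analytic manifold of dimension $n$, without boundary. Let $V_0,\dots,V_m$ be real-analytic vector fields on $M$. The signal obeys the Stratonovich equation

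$$ds_t=V_0(s_t)\,dt+\varepsilon\sum_{i=1}^m V_i(s_t)\circ dB^i_t .\tag{3}$$

We set $s=s_0$ and $y=s_\tau$, with $\varepsilon,\tau\in(0,1]$. The law $\mu$ of $s$ has a density, relative to a fixed smooth volume, that lies between two positive constants. It need not be stationary.

An encoder is any Markov kernel from $s$ to a standard Borel space. Information is measured in nats. We write

$$\delta=1-\gamma,\qquad L=I(z;s)-I(z;y)=I(z;s|y),$$

so that $\mathcal L=\delta I(z;s)-L$. The *loss* $L$ is the stored information that has no predictive value. An encoder is *near-optimal* if its $\mathcal L$ is within $\delta$ of the supremum. This includes every exact optimizer.

**Letters and words.** Noise enters along the fields $V_i$, and the drift carries it into further directions. We call

$$U_{i,0}=V_i,\qquad U_{i,j+1}=[V_0,U_{i,j}]\qquad(1\le i\le m)$$

the *letters*, and $j$ the *order* of $U_{i,j}$. A *word* is a letter or a formal iterated Lie bracket of letters. We assume Hörmander's condition, namely that the words span the tangent space at every point. A *frame* is a list of $n$ words that are linearly independent at some point.

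In time $\tau$, noise spreads along a letter of order $j$ over a distance of about $\lambda_j$. We define this distance, and the length that Eq. (2) assigns to it, by

$$\lambda_j=\varepsilon\tau^{j+1/2},\qquad \ell_j=\min\{1,\ \lambda_j/\sqrt\delta\}\qquad(0<\delta\le1).\tag{4}$$

A letter is *active* if $\ell_j<1$. The length $\ell(U)$ of a word $U$ is the product of the lengths of its letters, counted with multiplicity.

**Leaves.** The $k$-*leaf* of a point is the set reachable from it by following letters of order at most $k$, forward or backward. We say that *the leaves are bounded* if, for each $k$, any two points of one $k$-leaf can be joined in this way within a total time $T_k<\infty$. This excludes, for example, a noise direction that winds densely around a torus. We need this condition only when some letter is inactive.

## III. Optimal encoding of nonlinear signals

The quantity that replaces the Gaussian sum over components is

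$$W(\delta)=\min_{\text{frames }(U_1,\dots,U_n)}\ \sum_{k=1}^n\log\frac1{\ell(U_k)}.\tag{5}$$

A fixed finite set $\mathcal F$ of words suffices for this minimum (Appendix A1).

The same words define the shapes that replace the decoding ellipsoids. Give a tangent vector $v$ at $x$ the norm

$$|v|_\delta=\min\Big\{\big(\textstyle\sum_K b_K^2\big)^{1/2}:\ v=\sum_{K\in\mathcal F}b_K\,\ell(K)K(x)\Big\},$$

and let $d_\delta$ be the resulting distance. Choose a maximal $a$-separated set, which we call the net. Here $a$ is a small constant depending only on the vector fields. The *cells* are the Voronoi regions of the net, and $q_\delta$ denotes the cell that contains $s$.

**Theorem 1.** *In the setting of Sec. II there is a constant $C$, depending only on $M$, the vector fields and the bounds on the density, with the following property. Let $\varepsilon,\tau\in(0,1]$ and $\gamma\in[1/2,1)$. Suppose that $\delta>\varepsilon^2\tau$, or that the leaves are bounded. Then every near-optimal encoder satisfies*

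$$|I(z;s)-W(\delta)|\le C,\qquad L\le C\delta,\tag{6}$$

$$H(q_\delta|z)+I(z;s|q_\delta)\le C.\tag{7}$$

*If $W(\delta)\ge C$, it also satisfies $L\ge\delta/C$. Moreover, with no condition on the leaves, $|I(s;y)-W(1)|\le C$.*

The proof is in Appendices A–C. Since $W(1)-W(1/2)$ is bounded, lowering $\gamma$ below $1/2$ yields only a bounded amount of additional predictive information.

### Geometric perspective

Eq. (7) says what an optimal encoder stores. The representation identifies the cell of the signal, and it reveals nothing about the position within that cell, in both cases up to $C$ nats.

The shape of a cell has a simple origin. Suppose the encoder cannot resolve a step of length $\ell$ along $U$, or a step of length $\ell'$ along $U'$. Then it cannot resolve the four-step loop formed from these steps. That loop misses its starting point by about $\ell\ell'[U,U']$. In a linear system with additive noise all letters commute, so this effect is absent.

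### Information perspective

Put $I_j=\log(1/\lambda_j)$ and $I_*=\frac12\log(1/\delta)$. Then $\log(1/\ell_j)=\max\{0,I_j-I_*\}$. Each letter is thus filled until its remaining information equals the common level $I_*$, which is the principle of Ref. [5]. A direction of the state space, however, receives one share of new capacity for each active letter in its word.

This suggests defining the *effective number of components* by

$$N=2\,\frac{dW}{d\log\delta}.$$

Away from the corners of $W$, this is the number of active letters in a minimizing frame. On a range where $N$ is constant and $W\ge C$, Theorem 1 gives $L\propto e^{2I(z;s)/N}$ up to bounded factors. A Gaussian encoder with $N$ components obeys the same law. Note that $N$ is a scaling exponent. We make no claim about the topological dimension of the support of $z$.

## IV. Range of validity of the Gaussian picture

Let $D_j$ be the span of the letters of order at most $j$. Let $r_j$ be its rank at generic points, with $r_{-1}=0$. For small $\tau$, linearizing Eq. (3) about a typical trajectory gives an ellipsoid with $r_j-r_{j-1}$ semi-axes of order $\lambda_j$. The Gaussian rule then predicts the capacity

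$$W_G(\delta)=\sum_j(r_j-r_{j-1})\log\frac1{\ell_j}.$$

If no $r_j$ reaches $n$, the linearization is singular and we set $W_G=\infty$.

**Theorem 2.** *In the setting of Sec. II, $W\le W_G$. Equality holds for all $\varepsilon,\tau,\delta$ if and only if some $r_j$ equals $n$ and every $D_j$ is closed under Lie brackets at generic points. Otherwise $W_G-W$ is infinite or unbounded, even on the range $\delta\le1/2$.*

The proof is in Appendix D. The condition is the classical one for the control system $\dot x=V_0+\sum_i u_iV_i$ to become linear and controllable, near a generic point, after a change of coordinates and a static feedback [17]. Hence, among systems with bounded leaves, the Gaussian formula gives the optimal capacity with bounded error precisely for the generically feedback linearizable ones.

The condition always holds when $n=2$ and $m=1$. Indeed, if $V_1$ and $[V_0,V_1]$ were everywhere dependent, all words would be generically parallel. In this case

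$$I(s;y)=\log(1/\lambda_1)+\log(1/\lambda_0)+O(1).$$

The ratio $3:1$ of Ref. [5] therefore holds for every such system as $\tau\to0$ at fixed $\varepsilon$.

## V. Two signal prediction problems

### A circle swimmer

Consider a swimmer in a periodic box, with heading $\varphi$, unit speed and turning rate $\omega\ne0$. Noise acts only on the heading. Write $e_\parallel$ and $e_\perp$ for the unit translations along and across the heading. Then

$$V_0=e_\parallel+\omega\,\partial_\varphi,\qquad V_1=\partial_\varphi .$$

The uniform law is stationary. The first three letters are $U_0=\partial_\varphi$, $U_1=-e_\perp$ and $U_2=\omega e_\parallel$, and in addition $[U_0,U_1]=e_\parallel$. The $0$-leaves are circles. All higher leaves equal $M$ and are bounded by Chow's theorem.

Every word other than $U_0$ is a multiple of $e_\perp$ or of $e_\parallel$. The longest word along $e_\perp$ is $U_1$, and the longest along $e_\parallel$ is $U_2$ or $[U_0,U_1]$. Therefore

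$$W=\log\frac1{\ell_0}+\log\frac1{\ell_1}+\log\frac1{\max\{\ell_2,\ \ell_0\ell_1\}}.$$

For $\varepsilon^2\ll\tau\ll1$ this gives the following regimes, listed in order of increasing capacity.

| Range of $\delta/\varepsilon^2$ | Gaussian count | $N$ | Shares of new capacity (heading : across : along) |
|---|---|---|---|
| below $\tau^5$ | 0 | 0 | none |
| $\tau^5$ to $\tau^3$ | 1 | 0 | none |
| $\tau^3$ to $\tau$ | 2 | 2 | $0:1:1$ |
| $\tau$ to $1/\tau$ | 3 | 4 | $1:1:2$ |
| above $1/\tau$ | 3 | 3 | $1:1:1$ |

The first Gaussian component never appears on its own. It points along the heading, so it cannot be resolved while both the heading and the transverse position are ignored. Later, $N$ exceeds the dimension of the signal and then decreases. Neither can happen in a Gaussian problem.

### An anharmonic oscillator

Theorem 1 locates transitions up to a constant factor in $\delta$. For the nonlinear version of the oscillator in Ref. [5], a separate argument gives the exact constants. Let

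$$dx=v\,dt,\qquad dv=-\mathcal V'(x)\,dt-\eta v\,dt+\sqrt{2\eta}\,dB .$$

Here $\eta>0$, and $\mathcal V$ is smooth with bounded second derivative. We assume that the stationary law, proportional to $e^{-\mathcal V(x)-v^2/2}$, exists and has finite variance. We draw $s=(x,v)$ from this law and again take $y=s_\tau$.

Let $(\bar x,\bar v)$ be the state reached from $s$ at time $\tau$ without noise, and put

$$w=\bar x-\eta^{-1}\tanh(\eta\tau/2)\,\bar v .$$

To first order, $w=x+\tau v/2$. This is the leading encoding direction found in Ref. [5].

**Theorem 3.** *For this oscillator, fix $\kappa>0$, set $1-\gamma=2\eta\kappa\tau$ and let $\tau\to0$. Every family of encoders whose $\mathcal L$ is within $o(\tau)$ of the supremum satisfies*

$$I(z;w)=\log\frac1\tau+h(x)+\frac12\log\frac{6\kappa}{\pi e}+o(1),\qquad I(z;s|w)=\frac12\log\max\{1,\kappa\}+o(1),$$

*where $h(x)$ is the differential entropy of the position.*

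The proof is in Appendix E. For $\kappa\le1$ the encoder asymptotically stores only $w$. The second component enters at $1-\gamma=2\eta\tau$, which is the Gaussian threshold, and further capacity is then shared equally. The potential may have many wells, and it affects the result only through $h(x)$.

## VI. Discussion

In the setting studied here, the principle of equal remaining information [5] survives nonlinearity, provided that it is applied to the letters. Equal sharing among the directions of the state space can fail, and so can the monotone growth of the number of components. Lie brackets determine when this happens. Strong nonlinearity is not enough by itself: a multi-well oscillator follows the Gaussian rule, while a swimmer with arbitrarily weak noise does not.

Several questions remain open. We have not computed the additive constant in Theorem 1. We have also not treated long forecast intervals, general noncompact state spaces, or unbounded leaves in the range $\delta\le\varepsilon^2\tau$. In the last case the bound of Appendix B still holds, and we expect the answer to depend on how quickly a leaf fills the state space.

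---

## Appendix A: Geometry of the cells

This Appendix collects the properties of the cells of Sec. III. Throughout Appendices A–C, the positive constants $c$ and $C$ may change from line to line, but they never depend on $\varepsilon,\tau,\delta$ or the encoder. We write $A\asymp B$ for $cB\le A\le CB$.

### 1. Reduction to finitely many words

**Lemma A1.** *There are an integer $J$ and a finite set $\mathcal F$ of words in the letters of order at most $J$, containing all those letters, with the following property. Every word $U$ is a combination, with analytic coefficients, of words $K\in\mathcal F$ that satisfy $\ell(K)\ge\ell(U)$ for all parameter values.*

*Proof.* We use a Noetherian argument of the kind in Ref. [19]. The ring $\mathcal O$ of analytic functions on $M$ is Noetherian [18]. An analytic embedding of $M$ identifies the analytic vector fields with a submodule of a finite power of $\mathcal O$, so they form a Noetherian module. Hence, for some $J$, every letter is an $\mathcal O$-combination of letters of order at most $J$.

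For a word $U$ in these letters, let $\deg U\in\mathbb N^{J+1}$ count its letters of each order. By Hilbert's basis theorem, the $\mathcal O[t_0,\dots,t_J]$-module generated by all $t^{\deg U}U$ is generated by finitely many of them. Let $\mathcal F$ consist of the corresponding words and the letters of order at most $J$. Comparing coefficients of $t^{\deg U}$ expresses $U$ through words $K\in\mathcal F$ with $\deg K\le\deg U$ in each coordinate. These satisfy $\ell(K)\ge\ell(U)$.

For a general word, substitute for each letter of order above $J$, and expand using $[fX,Y]=f[X,Y]-(Yf)X$. This only lowers orders and deletes letters, and neither operation decreases $\ell$. ∎

By multilinearity of the determinant, the minimum in Eq. (5) is attained within $\mathcal F$. Thus $W$ is continuous, nondecreasing and piecewise linear in $\log\delta$. Hörmander's condition also implies that $\mathcal F$ spans the tangent space at every point.

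### 2. Admissible fields and their flows

Put $X_K=\ell(K)K$ for $K\in\mathcal F$. We call a field *admissible* if it equals $\sum_K f_KX_K$, with coefficients bounded in every $C^k$ uniformly in the parameters. For time-dependent fields, these bounds include time derivatives.

By Lemma A1, $[X_K,X_{K'}]$ is admissible. So is $[\tau V_0,X_K]$. Indeed, the Jacobi identity writes $[V_0,K]$ as a sum of words obtained by raising the order of one letter, and $\tau\ell_j\le\ell_{j+1}$.

Let $Y$ be $\tau V_0$ or one of the $X_K$, and let $\phi_t$ be its flow. Write $[Y,X_K]=\sum_{K'}c_{KK'}X_{K'}$. Then

$$\partial_t\phi_t^*X_K=\sum_{K'}(c_{KK'}\circ\phi_t)\,\phi_t^*X_{K'}.$$

Solving this linear equation gives

$$\phi_t^*X_K=\sum_{K'}A_{KK'}(t,\cdot)X_{K'},\qquad \|A^{\pm1}\|\le e^{C|t|}.\tag{A1}$$

All derivatives of $A$ are bounded for bounded $t$. In particular, $\phi_t$ is $e^{C|t|}$-Lipschitz for $d_\delta$. From now on, $\Phi_t$ denotes the flow of $\tau V_0$.

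### 3. Charts and the entropy of the partition

Let $\Lambda(x)$ be the largest absolute determinant of $n$ of the vectors $X_K(x)$. Let $B_\rho$ be the ball of radius $\rho$ about the origin of $\mathbb R^n$. We use the following result, applied in finitely many coordinate patches.

**Scaling theorem** (Street [15], Theorems 1.3 and 4.1). *Suppose that finitely many fields $X_K$ span the tangent space and satisfy $[X_K,X_{K'}]=\sum c_{KK'}^{K''}X_{K''}$, with the fields and coefficients bounded in every $C^k$. Then each $x$ has a chart $\Psi:B_1\to M$, with $\Psi(0)=x$, such that:*

- *the fields $\Psi^*X_K$ are bounded in every $C^k$;*
- *some $n$ of them have determinant bounded away from zero;*
- *$|\det d\Psi|\asymp\Lambda(x)$.*

*The constants depend only on the assumed bounds, and not on a lower bound for $\Lambda$.*

In such a chart, $|\cdot|_\delta$ is comparable to the Euclidean norm and $\Lambda\circ\Psi\asymp\Lambda(x)$. All derivatives of $\Psi$ are bounded, because each coordinate field is a combination of the $\Psi^*X_K$ with bounded smooth coefficients.

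Take $a$ so small that $\Psi(B_{1/2})$ always contains the $d_\delta$-ball of radius $4a$ about $x$. Each cell lies between the balls of radii $a/2$ and $a$ about its net point. Hence

$$\mu(\text{cell of }x)\asymp\Lambda(x).\tag{A2}$$

A ball of radius $3a$ contains at most $C$ net points. Following a geodesic in steps of length $a$ then gives

$$\#\{\text{net points within distance }D\text{ of }x\}\le Ce^{CD}.\tag{A3}$$

If $\Delta$ is the determinant of a minimizing frame in $\mathcal F$, then $e^{-W}|\Delta|\le\Lambda\le Ce^{-W}$. In local coordinates, $\Delta$ is a positive smooth multiple of a nonzero analytic function, so $\log|\Delta|$ is integrable. There are only finitely many such frames. Eq. (A2) therefore yields

$$H(q_\delta)=-\mathbb E\log\Lambda(s)+O(1)=W(\delta)+O(1).\tag{A4}$$

### 4. Filling a cell with the flows of letters

**Lemma A2.** *If $a$ is small enough, then for every $x$ there are letters $K_1,\dots,K_{2n}\in\mathcal F$ with the following property. For $t$ uniform in $[-1,1]^{2n}$, the law of*

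$$e^{t_{2n}X_{K_{2n}}}\cdots e^{t_1X_{K_1}}x$$

*is at least $c\mu/\Lambda(x)$ on the $d_\delta$-ball of radius $2a$ about $x$.*

*Proof.* Consider the tuples formed by the fields $\Psi^*X_K$ with $K$ a letter, over all $x$ and all parameters. They have compact closure in $C^\infty(B_1)$. Since $\ell$ is multiplicative, the remaining $\Psi^*X_K$ are brackets of these fields. Every tuple in the closure is therefore bracket generating.

Fix such a tuple. The standard proof of Chow's theorem [20] provides $n$ of its fields, and arbitrarily small times $t^*$, such that $t\mapsto e^{t_nY_n}\cdots e^{t_1Y_1}(0)$ has rank $n$ at $t^*$. Append the same flows in reverse order. The resulting map sends $(t_1^*,\dots,t_n^*,-t_n^*,\dots,-t_1^*)$ to $0$, and at that point it has rank $n$ in its first $n$ variables.

Apply the inverse function theorem with the last $n$ variables as parameters. It shows that the image of the uniform law dominates a multiple of Lebesgue measure on a ball about $0$. One ball and one multiple work for all nearby tuples, so compactness makes them uniform. Finally, use $|\det d\Psi|\asymp\Lambda(x)$. ∎

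## Appendix B: A bound for arbitrary encoders

Here we show that an encoder with small loss cannot resolve the interior of a cell. No condition on the leaves is used. The norm $\|\cdot\|$ on measures is the total variation norm, so that disjoint probability measures are at distance $2$.

### 1. Regularity of the $s\to y$ mapping

Let $P_t(x,\cdot)$ be the transition kernel of Eq. (3).

**Lemma B1.** *We have $\|P_\tau(x,\cdot)-P_\tau(x',\cdot)\|\le Cd_1(x,x')$ and $I(s;y|q_1)\le C$.*

*Proof.* We use the uniform form of Hörmander's estimate [10, 21]. Suppose that fields $Y_0,\dots,Y_m$ on a bounded domain $\Omega$ are bounded in every $C^k$, and that their brackets up to a fixed length span uniformly. Then, for $\Omega'\Subset\Omega$, smooth solutions of $(Y_0+\frac12\sum_{i\ge1}Y_i^2)g=0$ satisfy

$$\|g\|_{C^1(\Omega')}\le C\|g\|_{L^1(\Omega)}.\tag{B1}$$

The constant depends only on the domains and the assumed bounds. This is the localized subelliptic estimate, with a negative Sobolev norm on its right side, combined with Sobolev embedding.

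Take $\delta=1$, so that $\ell_j=\lambda_j$, and let $\Psi$ be the chart at $x$. For smooth $f$, define

$$g(t,u)=(P_{t\tau}f)\big(\Phi_{1-t}\Psi(u)\big)\quad\text{on }\ \Omega=(\tfrac12,\tfrac32)\times B_1 .$$

The backward equation becomes

$$\partial_tg=\tfrac12\sum_i Y_i^2g,\qquad Y_i=\Psi^*\Phi_{1-t}^*(\lambda_0V_i).$$

The fields $Y_i$ are bounded in every $C^k$, by Eq. (A1) and the scaling theorem. Bracketing $Y_i$ with $\partial_t$ a total of $j$ times gives $\pm\Psi^*\Phi_{1-t}^*(\lambda_jU_{i,j})$. Further brackets give all the fields $\pm\Psi^*\Phi_{1-t}^*X_K$. Together with $\partial_t$, these span uniformly, because $A^{-1}$ is bounded.

Eq. (B1) therefore applies. Let $\nu$ be the average of $P_{t\tau}(\Phi_{1-t}\Psi(u),\cdot)$ over $\Omega$. Then

$$\|(P_\tau f)\circ\Psi\|_{C^1(B_{1/2})}\le C\int|f|\,d\nu .$$

The gradient bound, integrated along a geodesic, proves the first claim. The supremum bound gives $P_\tau(x',\cdot)\le C\nu$ throughout the cell of $x$. Hence $D(P_\tau(x',\cdot)\|\nu)\le\log C$ on that cell, which proves the second claim. ∎

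### 2. Information stored inside a cell

**Proposition B2.** *For every encoder and every $\delta\in(0,1]$,*

$$I(z;s|q_\delta)\le C+L+C(L/\delta)^{1/4}.\tag{B2}$$

*Proof.* Let $F(x)$ be the law of $z$ given $s=x$, and let $G(y)$ be its law given $y$. We show in turn that $F$ changes little along letters, within cells, and from one scale to the next.

*Along letters.* Put $E(x)=\int\|F(x)-G(y)\|\,P_\tau(x,dy)$. Since $L=\mathbb E\,D(F(s)\|G(y))$, Pinsker's inequality gives $\int E\,d\mu\le\sqrt{2L}$.

If $d_1(x,x')\le c$, Lemma B1 shows that $P_\tau(x,\cdot)$ and $P_\tau(x',\cdot)$ have a common part of mass at least $1/2$. Integrating the triangle inequality over that part gives

$$\|F(x)-F(x')\|\le2E(x)+2E(x').$$

This applies to $x'=e^{tU}x$ when $U\in\mathcal F$ is a letter of order $j$ and $|t|\le c\lambda_j$.

A time $|t|\le\ell_j$ splits into at most $C/\sqrt\delta$ such steps. Because $\ell_j\le1$, the intermediate flows change $\mu$ by at most a bounded factor. Summing over the steps gives

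$$\int\|F(e^{tU}x)-F(x)\|\,d\mu(x)\le C\sqrt{L/\delta}\qquad(|t|\le\ell_j).\tag{B3}$$

*Within cells.* Let $s'$ be a conditionally independent copy of $s$ given $q_\delta$. By Eq. (A2) and Lemma A2, its law given $s=x$ is at most $C$ times the sum of the endpoint laws in that lemma, taken over the finitely many lists of $2n$ letters. For each list and each choice of times, apply the triangle inequality and Eq. (B3) to the $2n$ successive flows. This gives

$$\mathbb E\|F(s)-F(s')\|\le C\sqrt{L/\delta}.\tag{B4}$$

*Between scales.* Let $\delta'=\min\{4\delta,1\}$. The distances $d_\delta$ and $d_{\delta'}$ are comparable. By Eq. (A3), $q_{\delta'}$ takes at most $C$ values once $q_\delta$ is fixed. On an alphabet of bounded size, $|H(p)-H(p')|\le C\|p-p'\|^{1/2}$. Hence

$$I(z;q_{\delta'}|q_\delta)\le C\big(\mathbb E\|P(q_{\delta'}|q_\delta,z)-P(q_{\delta'}|q_\delta)\|\big)^{1/2}.$$

The expectation is the mean distance, given $q_\delta$, between the joint law of $(q_{\delta'},z)$ and the product of its marginals. Replacing $q_{\delta'}$ by $s$ can only increase it, to $\mathbb E\|F(s)-P(z|q_\delta)\|$. By convexity, this is at most the left side of Eq. (B4). Since both cell indices are functions of $s$, the chain rule gives

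$$I(z;s|q_\delta)\le I(z;s|q_{\delta'})+C(L/\delta)^{1/4}.$$

Iterate along $\delta,4\delta,16\delta,\dots$ up to $1$. The error terms form a geometric series. At the last scale,

$$I(z;s|q_1)\le I(y;s|q_1)+I(z;s|y,q_1)\le C+L,$$

by Lemma B1. ∎

## Appendix C: An encoder that attains the bound

We now construct an encoder that identifies the cell at a loss of order $\delta$, and then prove Theorem 1.

### 1. Construction

**Proposition C1.** *Suppose that $\delta>\varepsilon^2\tau$, or $\delta=1$, or the leaves are bounded. Then some encoder with finitely many values satisfies $H(q_\delta|z)\le C$ and $L\le C\delta$.*

*Proof.* If $\ell_J=1$, then $W=0$, and the constant encoder works by Eq. (A4). Otherwise let $k<J$ be the largest inactive order. Set $k=-1$ if all letters are active, and in that case take the leaves to be points. The first two alternatives in the hypothesis both force $k=-1$.

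*The encoder.* Let $\rho(x,x')$ be the Hausdorff distance, in the metric $d_\delta$, between the $k$-leaves of $x$ and $x'$. Inactive letters have length one, so they are among the fields $X_K$. Each point of the leaf of $x$ equals $\phi(x)$, where $\phi$ is a composition of their flows with bounded total time. The map $\phi$ is $C$-Lipschitz by Eq. (A1), and $\phi(x')$ lies in the leaf of $x'$. The leaves also have bounded diameter. Hence

$$d_\delta-C\le\rho\le Cd_\delta .\tag{C1}$$

Let $z$ take values in the net, with

$$P(z|s=x)\propto e^{-\beta\rho(x,z)}.$$

For a sufficiently large constant $\beta$, Eqs. (A3) and (C1) give $\mathbb E\,d_\delta(s,z)\le C$. Identify $q_\delta$ with its net point, and compare its law given $z$ with the law proportional to $e^{-\beta d_\delta(z,\cdot)}$. Gibbs' inequality then gives $H(q_\delta|z)\le C$.

The log-likelihood ratio of $F(x)$ and $F(x')$ is at most $2\beta\rho(x,x')$ in absolute value. By Hoeffding's lemma, $D(F(x)\|F(x'))\le2\beta^2\rho(x,x')^2$. Replacing $G(y)$ by another kernel can only increase $\mathbb E\,D(F(s)\|G(y))$, so

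$$L\le\mathbb E\,D\big(F(s)\,\|\,F(\Phi_{-1}y)\big)\le C\,\mathbb E\,\rho(s,\Phi_{-1}y)^2.\tag{C2}$$

*The displacement across leaves.* After rescaling the Brownian motions, the process $\Phi_{-t}(s_{t\tau})$, for $0\le t\le1$, is driven by the fields $\Phi_t^*(\lambda_0V_i)$ with no Stratonovich drift. Taylor's formula splits these fields as $T_i+\sqrt\delta\,N_i$, where

$$T_i=\sum_{j\le k}\frac{t^j}{j!}\lambda_jU_{i,j},\qquad N_i=\int_0^t\frac{(t-u)^k}{k!}\,\Phi_u^*(\ell_{k+1}U_{i,k+1})\,du .$$

For $k=-1$, we take $T_i=0$ and $N_i=\Phi_t^*(\ell_0V_i)$. Both $T_i$ and $N_i$ are admissible, because $\lambda_j\le1$ and by Eq. (A1).

For $\alpha\in[0,1]$, put $Z_i=T_i+\alpha\sqrt\delta\,N_i$ and solve

$$d\xi_t^\alpha=\sum_iZ_i(t,\xi_t^\alpha)\circ dB^i_t,\qquad\xi_0^\alpha=s .$$

Then $\xi_1^1=\Phi_{-1}y$. By Wong–Zakai approximation, $\xi_1^0$ lies in the closure of the leaf of $s$, so $\rho(s,\xi_1^0)=0$.

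The solution depends smoothly on $\alpha$ [22]. Write $[X_{K'},Z_i]=\sum_Kc^i_{K'K}X_K$ and $N_i=\sum_Kn^i_KX_K$. Substitution into the variational equation shows that $\partial_\alpha\xi_t^\alpha=\sum_Kb_K(t)X_K(\xi_t^\alpha)$, where

$$db_K=\sum_i\Big(\sum_{K'}c^i_{K'K}b_{K'}+\sqrt\delta\,n^i_K\Big)\circ dB^i,\qquad b(0)=0.$$

The functions $c^i$ and $n^i$ are evaluated at $(t,\xi^\alpha_t)$, and they are bounded together with their derivatives. In Itô form, the drift and diffusion coefficients of $b$ are therefore bounded by $C(|b|+\sqrt\delta)$. Gronwall's inequality gives $\mathbb E|b(1)|^2\le C\delta$.

The curve $\alpha\mapsto\xi^\alpha_1$ has length at most $\int_0^1|b(1)|\,d\alpha$. Hence $\mathbb E\,d_\delta(\xi_1^0,\xi_1^1)^2\le C\delta$. Eqs. (C1) and (C2) now give $L\le C\delta$. ∎

### 2. Proof of Theorem 1

Every encoder satisfies

$$I(z;s)=H(q_\delta)-H(q_\delta|z)+I(z;s|q_\delta).\tag{C3}$$

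Lemma B1 gives $I(s;y)\le H(q_1)+C$. Proposition C1 with $\delta=1$ gives $I(s;y)\ge I(z;y)\ge H(q_1)-C$. Together with Eq. (A4), these prove the last claim of the theorem. They also show that near-optimal encoders have finite $I(z;s)$.

Proposition C1 shows that $\sup\mathcal L\ge\delta(H(q_\delta)-C)$. For a near-optimal encoder, Eqs. (C3) and (B2) then give

$$H(q_\delta|z)+\frac L\delta\le C+I(z;s|q_\delta)\le C+L+C\Big(\frac L\delta\Big)^{1/4}.$$

Since $\delta\le1/2$, we have $L\le L/(2\delta)$, and so $L/\delta\le C$. Eq. (7) follows, and Eqs. (C3) and (A4) give Eq. (6).

It remains to bound $L$ from below, for which we may assume $L<\delta$. Apply Eq. (B2) at any positive $\delta'\in[L,\delta]$. It gives $I(z;s)\le W(\delta')+C$, so that $W(\delta)-W(\delta')\le C_1$ for some constant $C_1$.

If $W(\delta)>C_1$, then $W>0$ on $[\delta',\delta]$. Every frame then has an active letter on this interval, so $dW/d\log\delta\ge1/2$ there. Hence $\delta'\ge e^{-2C_1}\delta$. As this holds for every such $\delta'$, we obtain $L\ge e^{-2C_1}\delta$. ∎

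## Appendix D: Comparison with the Gaussian formula

Here we prove Theorem 2. Analytic fields are independent at some point exactly when they are independent over the fraction field of $\mathcal O$. We regard each $D_j$ as a vector space over that field. If no $r_j$ equals $n$, there is nothing to prove.

Otherwise, choose a basis of $D_0$ consisting of letters, extend it by letters to a basis of $D_1$, and continue. This frame has cost $W_G$, so $W\le W_G$.

Suppose that every $D_j$ is closed under brackets. A word whose highest order is $j$ then lies in $D_j$, and its length is at most $\ell_j$. Any frame thus contains at most $r_j$ words whose highest order is at most $j$. Since $\log(1/\ell_j)$ is nondecreasing in $j$, the cost of the frame is at least $W_G$.

Suppose instead that some $D_k$ is not closed under brackets. Then a bracket $U$ of two letters of order at most $k$ lies outside $D_k$. Its expansion in the chosen basis involves a letter of order above $k$. Replacing that letter by $U$ gives another frame. At $\delta=\lambda_k^2$ we have $\ell(U)=1$, while the removed letter has length at most $\tau$. Hence $W_G-W\ge\log(1/\tau)$, which diverges as $\tau\to0$. ∎

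## Appendix E: The anharmonic oscillator

Here we prove Theorem 3, with $\delta=2\eta\kappa\tau$. We first replace the $s\to y$ mapping by additive Gaussian noise. We then use the entropy power inequality, as was done for Gaussian signals in Ref. [23]. Its conditional form states that

$$e^{2h(X+N|Q)}\ge e^{2h(X|Q)}+2\pi e\sigma^2$$

for Gaussian $N$ of variance $\sigma^2$ independent of $(X,Q)$.

### 1. Reduction to additive noise

Define $\tilde y$ by running the same equation with the force $-\mathcal V'$ evaluated on the noiseless trajectory from $s$. Then $\tilde y-(\bar x,\bar v)$ is a centered Gaussian independent of $s$. Its position variance, covariance and velocity variance are asymptotic to $\frac23\eta\tau^3$, $\eta\tau^2$ and $2\eta\tau$. The ratio of the last two is exactly $\eta^{-1}\tanh(\eta\tau/2)$. After the shear that defines $w$, we therefore have

$$\tilde y=(w+n_1,\ \bar v+n_0),\qquad\sigma_1^2\sim\eta\tau^3/6,\qquad\sigma_0^2\sim2\eta\tau,$$

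where $n_1$ and $n_0$ are independent Gaussians with variances $\sigma_1^2$ and $\sigma_0^2$.

The force is Lipschitz, and the mean square position deviation at time $t$ is $O(t^3)$. By Girsanov's theorem, the relative entropy between the two path laws is $O(\tau^4)$, uniformly in $s$. Pinsker's inequality lets us write the kernels of $y$ and $\tilde y$ as

$$(1-\theta)Q+\theta Q'\quad\text{and}\quad(1-\theta)Q+\theta Q'',\qquad\theta=C\tau^2.$$

The mixture label is independent of $(s,z)$. Conditioning on it gives

$$|I(z;y)-I(z;\tilde y)|\le\theta I(z;s)+H_2(\theta),\tag{E1}$$

where $H_2$ is the binary entropy.

Bounded variances give $I(s;\tilde y)=O(\log(1/\tau))$. By Eq. (E1), any encoder with $\mathcal L\ge-1$ then has $I(z;s)=O(\log(1/\tau))$. For encoders of this capacity, replacing $y$ by $\tilde y$ changes $\mathcal L/\delta$ by $o(1)$. We make this replacement from now on.

### 2. Statistics of the transformed signal

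The map $s\mapsto(w,\bar v)$ is a diffeomorphism with Jacobian determinant $e^{-\eta\tau}$. Its derivative is $I+O(\tau)$ uniformly, and $(w,\bar v)\to(x,v)$ in $L^2$. Hence

$$h(w,\bar v)=h(x)+\tfrac12\log2\pi e-\eta\tau .$$

Gibbs' inequality, relative to the stationary marginals, gives $h(w)\le h(x)+o(1)$ and $h(\bar v)\le\frac12\log2\pi e+o(1)$. By subadditivity, it follows that

$$h(w)\to h(x),\qquad h(\bar v|w)\to\tfrac12\log2\pi e .\tag{E2}$$

The score of the density of $(w,\bar v)$ is $-(I+O(\tau))(\mathcal V'(x),v)$. Its Fisher information therefore tends to $1$ in the $\bar v$ direction and stays bounded in the $w$ direction. Fisher information decreases under convolution, so de Bruijn's identity gives

$$h(\tilde y)-h(w,\bar v)\le\tfrac12\sigma_0^2(1+o(1)).\tag{E3}$$

### 3. Optimal prediction strategy

For an encoder of finite capacity, define $p_1,p_0>0$ by

$$h(w|z)=\tfrac12\log\frac{2\pi e\sigma_1^2}{\delta p_1},\qquad h(\bar v|w,z)=\tfrac12\log\frac{2\pi e}{p_0}.$$

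Put $R_\tau=h(x)-\frac12\log(2\pi e\sigma_1^2/\delta)$. By Eq. (E2),

$$I(z;w)=R_\tau+\tfrac12\log p_1+o(1),\qquad I(z;s|w)=\tfrac12\log p_0+o(1).\tag{E4}$$

In particular, $p_0\ge1-o(1)$. These error terms do not depend on the encoder.

The loss can be written as

$$L=\big[h(\tilde y|z)-h(w,\bar v|z)\big]-\big[h(\tilde y)-h(w,\bar v)\big].$$

We have $h(\tilde y|z)\ge h(w+n_1|z)+h(\bar v+n_0|w,z)$. Applying the entropy power inequality to both terms, and using Eq. (E3), we obtain

$$2\Big(\frac{\mathcal L}\delta-R_\tau\Big)\le\Big[\log p_1-\frac{\log(1+\delta p_1)}\delta\Big]+\Big[\log p_0-\frac{\log(1+\sigma_0^2p_0)}\delta+\frac1\kappa\Big]+o(1).\tag{E5}$$

The two brackets are concave in $\log p_1$ and $\log p_0$. Their sum converges locally uniformly to

$$\log p_1-p_1+\log p_0-\frac{p_0-1}\kappa .$$

On $p_0\ge1$, this limit has the unique maximizer $p_1=1$, $p_0=p_*:=\max\{1,\kappa\}$.

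To attain this maximum, take $z=(w+\zeta_1,\ \bar v+\zeta_0)$. The noises are independent Gaussians with variances $\sigma_1^2/\delta$ and $1/(p_*-1)$, and the second component is omitted if $p_*=1$. This encoder has capacity $O(\log(1/\tau))$. Removing $\zeta_1$ cannot increase $h(z)$, so Eq. (E2) and the entropy power inequality give

$$I(z;s)\ge R_\tau+\tfrac12\log p_*-o(1).$$

Comparing the law of $z$ given $s$ with the same Gaussian centered at $\tilde y$ gives

$$L\le\tfrac12\delta+\tfrac12\sigma_0^2(p_*-1).$$

These two bounds match the maximum of the limit in Eq. (E5).

Every encoder within $o(\tau)$ of the supremum must therefore asymptotically maximize the right side of Eq. (E5). Concavity and uniqueness of the limiting maximizer force $p_1\to1$ and $p_0\to p_*$. Substituting these limits and $\sigma_1^2/\delta\sim\tau^2/(12\kappa)$ into Eq. (E4) proves Theorem 3. ∎
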